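# Power-Uniform Accuracy of Free Probability for Multiantenna Gaussian Fading Channels with Cochannel Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a multiantenna channel with cochannel interference is determined by the eigenvalues of its signal-to-interference-plus-noise matrix. This paper measures how far these eigenvalues can be from their free probability prediction when the fading coefficients are independent complex Gaussians. For arbitrary means, variance profiles and powers, the expected maximal error in the eigenvalue counting function is at most $C\kappa\log(en/\kappa)$. Here $C$ is absolute, $n$ is the total number of antennas, and $\kappa$ is the largest number of links that power control can operate together at signal-to-interference ratio two. Conversely, for every profile, some choice of desired transmitters, powers and receive gains gives an error of at least $c\kappa$.

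For zero-mean channels whose two variance profiles have constant row sums and constant column sums, $\kappa$ can be replaced in the upper bound by the sum of their peak-to-average ratios. The prediction is then the closed form of Chatzinotas and Ottersten, which thus holds with a finite-size error bound and without their freeness assumption. Row-regularity alone is shown to be insufficient.

**Index Terms:** Information theory, MIMO systems, cochannel interference, free probability, variance profile, eigenvalue rigidity.

## I. Introduction

The signals that reach a cellular receiver differ in power by many orders of magnitude, and interference often lies far above the noise. A large-system approximation of such a channel should therefore have an error that does not grow with the powers.

Chatzinotas and Ottersten [1] proposed a channel model with noise, fading, path loss and cochannel interference. Their main result [1, Theorem III.3] gives the limiting eigenvalue distribution in closed form. It is stated for bounded, asymptotically row-regular profiles, assumes asymptotic freeness, and has no error estimate. General theory provides deterministic equivalents [2], local laws [3] and non-asymptotic comparisons with free models [4]. Their estimates depend on the scale of the variances or on regularity constants of the profile.

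The contributions of the present paper, all for independent complex Gaussian fading, are the following:

1. The eigenvalue counting function is within $O(\kappa\log(en/\kappa))$ of that of the free model, for arbitrary profiles, means, powers and dimensions (Theorem III.2).
2. For every profile, the worst case over powers, receive gains and choices of desired transmitters is at least $c\kappa$. Thus $\kappa$ characterizes the accuracy of free probability up to a logarithm (Theorem III.3).
3. For zero means and doubly regular profiles, the formula of [1] holds with an error controlled by peak-to-average ratios, uniformly in signal and interference power. The profiles may be sparse and of full rank (Theorem III.4).
4. An example shows that column-regularity cannot be dropped, and a capacity estimate uniform in the interference power is deduced (Section IV).

Section II presents the model and earlier work. Section III contains the theorems, Section IV the examples and the capacity estimate, and Section V the conclusion. The central probabilistic argument is given in the appendix.

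### A. Notation

The symbols $(\cdot)^H$, $\odot$ and $\|\cdot\|_F$ stand for the conjugate transpose, the entrywise product and the Frobenius norm. The open upper half-plane is $\mathbb H$. A vector is identified with a diagonal matrix where needed, and $v\cdot w=\sum_i v_iw_i$ without conjugation. Quotients of vectors and inequalities between vectors are entrywise. The letters $C,c$ denote positive absolute constants that may change from line to line.

## II. Generic Channel Model & Related Work

### A. Generic Channel Model

As in [1], $K$ receive antennas observe $M$ desired and $N$ interfering inputs:
$$\mathbf y=\mathbf H\mathbf x+\mathbf H_{\rm I}\mathbf x_{\rm I}+\mathbf z .$$
The inputs and the noise are independent Gaussian vectors with covariances $\mu\mathbf I$, $\nu\mathbf I$ and $\mathbf I$. Deterministic line-of-sight components are also allowed here:
$$\mathbf H=\bar{\mathbf H}+\mathbf\Sigma\odot\mathbf G,\qquad \mathbf H_{\rm I}=\bar{\mathbf H}_{\rm I}+\mathbf\Sigma_{\rm I}\odot\mathbf G_{\rm I}.$$
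The entries of $\mathbf G,\mathbf G_{\rm I}$ are independent $\mathcal{CN}(0,1)$, and $\mathbf\Sigma=(\sigma_{ij})$, $\mathbf\Sigma_{\rm I}=(\sigma_{{\rm I},ij})$ are nonnegative. With interference treated as noise, the mutual information is $\mathcal I=\log\det(\mathbf I+\mathbf K)$, where
$$\mathbf K=\mu\mathbf{HH}^H\left(\mathbf I+\nu\mathbf H_{\rm I}\mathbf H_{\rm I}^H\right)^{-1}.$$
Let $F_{\mathbf K}$ be the empirical distribution function of its eigenvalues. Put
$$n=K+M+N,\qquad \mathbf R=[\,\mu\mathbf\Sigma\odot\mathbf\Sigma,\ \ \nu\mathbf\Sigma_{\rm I}\odot\mathbf\Sigma_{\rm I}\,],$$
and assume $\mathbf R\ne0$. The auxiliary variables of [1] are
$$\beta=\frac MK,\quad \gamma=\frac NK,\quad q=\frac{\|\mathbf\Sigma\|_F^2}{MK},\quad p=\frac{\|\mathbf\Sigma_{\rm I}\|_F^2}{NK},\quad \tilde q=K\mu q,\quad \tilde p=K\nu p .$$

**Definition II.1 (free model).** Replace the entries of $\mathbf G,\mathbf G_{\rm I}$ by $*$-free standard circular elements of a tracial von Neumann algebra $(\mathcal A,\varphi)$. This gives operator matrices $\mathsf H,\mathsf H_{\rm I}$. Write $\operatorname{Tr}=\operatorname{tr}\otimes\varphi$, with $\operatorname{tr}$ unnormalized, and $\mathsf Q=\mathbf I+\nu\mathsf H_{\rm I}\mathsf H_{\rm I}^*$. Let $F^\circ$ be the distribution function of $\mathsf K=\mu\mathsf Q^{-1/2}\mathsf{HH}^*\mathsf Q^{-1/2}$ with respect to $K^{-1}\operatorname{Tr}$. The error, counted in eigenvalues, is
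$$\Delta=K\sup_x|F_{\mathbf K}(x)-F^\circ(x)| .$$

**Definition II.2 (link number).** The link number $\kappa=\kappa(\mathbf R)$ is the largest $k$ with the following property. Some $k\times k$ submatrix of $\mathbf R$, after reordering and positive scaling of its rows and columns, has unit diagonal and off-diagonal row sums at most $1/2$.

In other words, $\kappa$ transmitter–antenna pairs can be given powers such that each pair receives at least twice as much mean signal as mean interference. This is the quantity maximized in link scheduling with power control [5]. Multiplying rows and columns by nonnegative numbers cannot increase it. Diagonal dominance gives $1\le\kappa\le\operatorname{rank}\mathbf R$.

### B. Wireless Scenarios with Cochannel Interference

*1) Single MIMO link with equidistant interference.* Both profiles are constant, and $\kappa=1$. Without noise this is the Fisher matrix of Wachter [6], for which Erdős and Farrell [7] proved a local law. Claeys, Fahs, Lambert and Webb [8] determined the maximal counting error for one-cut unitary ensembles. Lu and Yue [9] treated the Laguerre ensemble, where it also has exact order $\log n$.

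*2) Single receiver with distributed users and interferers.* All rows of $\mathbf R$ are equal, so again $\kappa=1$, whatever the path losses. Lozano and Tulino [10] found the limiting capacity of a link with interferers of unequal powers. These profiles are row-regular, but in general not column-regular.

*3) Cooperating base station cluster.* With $B$ sites of collocated antennas, $\kappa\le B$. If the gains also vary within each site by a factor $a$, the profile may have full rank, but Lemma III.1 still gives $\kappa\le 3aB/2$.

For general profiles, Shlyakhtenko [11] showed that the appropriate notion is freeness over the diagonal. Hachem, Loubaton and Najim [2] obtained deterministic equivalents for bounded profiles with a mean, at a fixed noise level. The Marčenko–Pastur limit for doubly regular profiles is recorded in [12]. The free model and its weak limits are therefore known, and the contribution here is the size of the error.

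The closest quantitative result is due to Alt, Erdős and Krüger [3]. They prove a local law and bulk rigidity for $\mathbf{HH}^H$, with a loss of $n^\epsilon$. They require comparable dimensions, variances $O(1/n)$, and a lower bound on powers of the profile. Erdős, Knowles, Yau and Yin [13] treat Hermitian matrices with stochastic profiles, also with losses $n^\epsilon$. Both papers allow non-Gaussian entries and estimate individual resolvent entries, which is not attempted here. The resolvent comparisons in [4], [14], [15] cover broad Gaussian models, but their errors contain inverse powers of the distance from the spectral parameter to the real axis or half-axis. The bounds below need no condition on scale, connectivity or aspect ratio.

## III. Eigenvalue Distribution Analysis

Counting the eigenvalues of $\mathbf K$ above a threshold amounts to counting the negative eigenvalues of one Hermitian Gaussian matrix. The latter count is unchanged by diagonal congruence, which is why the powers disappear from the estimates.

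### A. Random Matrix Theory Preliminaries

Let $A$ be an $n\times n$ Hermitian matrix, and let $S=(s_{ij})$ be symmetric with nonnegative entries. Let $X=A+W$, where $W$ is Hermitian with independent centered Gaussian entries on and above the diagonal. They satisfy $\mathbb E|W_{ij}|^2=s_{ij}$ and are circularly symmetric off the diagonal. Let $\mathsf X$ be the same matrix with free circular entries, semicircular on the diagonal. Write $n_-(X)$ for the number of negative eigenvalues, and $n_-(\mathsf X)=\operatorname{Tr}1_{(-\infty,0)}(\mathsf X)$.

**Property III.1** ([11], [16])**.** For $z\in\mathbb H^n$, the diagonal $m(z)$ of $(\mathrm{id}\otimes\varphi)(\mathsf X-z)^{-1}$ is the unique solution in $\mathbb H^n$ of
$$m=\operatorname{diag}\,(A-z-Sm)^{-1}.\tag{1}$$

**Property III.2 (Sylvester's law).** If $\mathsf T$ is invertible, then $n_-(\mathsf T^*\mathsf{XT})=n_-(\mathsf X)$.

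Indeed, $n_-(\mathsf X)$ is the largest trace of a projection on whose range the form of $\mathsf X$ is strictly negative. Invertible operators preserve the traces of range projections.

**Definition III.1.** For a nonnegative matrix $R$, with the convention $0/0=0$, let
$$\varrho(R)=\sup_{y>0}\sum_j\max_i\frac{R_{ij}y_j}{(Ry)_i}.$$
A partition $\mathcal P$ of $\{1,\dots,n\}$ is *admissible* for $(A,S)$ in either of two cases:

- all its classes are singletons;
- $A$ is diagonal and constant on classes, and $S$ maps class-constant vectors to class-constant vectors.

Writing $j'\sim j$ for indices in the same class, let
$$\varrho(S,\mathcal P)=\sup_{y>0\ \text{class-constant}}\ \sum_j\max_{j'\sim j}\max_i\frac{s_{ij'}y_{j'}}{(Sy)_i}.$$

For an admissible partition, $m(z)$ is class-constant whenever $z$ is. In the second case, apply Brouwer's theorem to (1) on the class-constant vectors with $\operatorname{Im}m\ge0$ and $|m|\le1/\operatorname{Im}z$, and use uniqueness.

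### B. Free Probability Results

The derivation has four steps:

1. Comparison of $\varrho$ with the link number (Lemma III.1).
2. Comparison of $n_-(X)$ with $n_-(\mathsf X)$ (Theorem III.1).
3. Upper and lower bounds for $\Delta$ (Theorems III.2 and III.3).
4. Calculation of the $\eta$-transform and the doubly regular case (Theorem III.4).

**Lemma III.1.** Let $R\ne0$ be nonnegative.

(a) For $0<\theta<1$, some square submatrix of order $k\ge\theta\varrho(R)/16$ can be reordered and scaled to have unit diagonal, with all off-diagonal row sums and column sums at most $\theta$.

(b) $\frac23\kappa(R)\le\varrho(R)\le32\kappa(R)$, and $\varrho(R^T)\le32\kappa(R)$.

(c) Suppose the rows form $B$ groups, and in each group $u_ib_j\le R_{ij}\le au_ib_j$ for nonnegative vectors $u,b$ depending on the group. Then $\varrho(R)\le aB$.

*Proof.* (a) The argument is random selection followed by deletion. Choose $y$ such that $T_{ij}=R_{ij}y_j/(Ry)_i$ and $\tau_j=\max_iT_{ij}=T_{i(j)j}$ satisfy $t:=\sum_j\tau_j\ge\varrho(R)/2$. Discard the indices with $\tau_j=0$, and put $Q_{jl}=T_{i(j)l}/\tau_l$. Then $Q_{jj}=1$ and $\sum_lQ_{jl}\tau_l\le1$.

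Select each $j$ independently with probability $\theta\tau_j/4$. The expected number selected is $\theta t/4$. The sum $\Omega$ of the selected off-diagonal entries of $Q$ has mean at most $\theta^2t/16$. Delete each index whose off-diagonal row or column sum exceeds $\theta$. At most $2\Omega/\theta$ indices are deleted, so some outcome leaves at least $\theta t/8$. Their rows $i(j)$ are distinct, because $i(j)=i(l)$ would give $Q_{jl}=1$.

(b) The upper bounds follow from (a) with $\theta=1/2$, applied to $R$ and to $R^T$. For the lower bound, let $y$ be the column scaling in Definition II.2 and let its other coordinates tend to zero. Each of the $\kappa$ columns then contributes at least $2/3$.

(c) Within one group, $R_{ij}y_j/(Ry)_i\le ab_jy_j/(b\cdot y)$. Sum over $j$ and over the groups. ∎

**Theorem III.1.** Let $\mathcal P$ be admissible, $h\ge\max\{1,\varrho(S,\mathcal P)\}$ and $\lambda\ge\max\{1,\log(en/h)\}$. Then
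$$\mathbb P\big(|n_-(X)-n_-(\mathsf X)|>Ch\lambda\big)\le e^{-\lambda}.$$

*Proof.* See Appendix A. ∎

**Theorem III.2.** For arbitrary dimensions, profiles, means and powers, and every $t\ge0$,
$$\mathbb P\Big(\Delta>C\kappa\big(\log(en/\kappa)+t\big)\Big)\le e^{-t}.\tag{2}$$
In particular, $\mathbb E\Delta\le C\kappa\log(en/\kappa)$.

*Proof.* For $x>0$ consider
$$X_x=\begin{pmatrix}x\mathbf I&\sqrt\mu\,\mathbf H&\sqrt\nu\,\mathbf H_{\rm I}\\ \sqrt\mu\,\mathbf H^H&\mathbf I&0\\ \sqrt\nu\,\mathbf H_{\rm I}^H&0&-x^{-1}\mathbf I\end{pmatrix},\qquad S=\begin{pmatrix}0&\mathbf R\\ \mathbf R^T&0\end{pmatrix}.$$
The matrix $X_x$ has variance profile $S$. Eliminating the last two blocks leaves the Schur complement $x(\mathbf I+\nu\mathbf H_{\rm I}\mathbf H_{\rm I}^H)-\mu\mathbf{HH}^H$. By Property III.2,
$$n_-(X_x)=N+K(1-F_{\mathbf K}(x)),\qquad n_-(\mathsf X_x)=N+K(1-F^\circ(x)).$$
Also $\varrho(S)=\varrho(\mathbf R)+\varrho(\mathbf R^T)\le64\kappa$. Apply Theorem III.1 with singleton classes, $h=64\kappa$ and $\lambda=\log(en/\kappa)+t$. This gives
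$$\mathbb P\big(K|F_{\mathbf K}(x)-F^\circ(x)|>C\kappa\lambda\big)\le e^{-\lambda}.$$
By Fatou's lemma, the same bound holds at $x=0$ and for left limits.

Put $L=\lceil K/\kappa\rceil$ and $x_j=\inf\{x:F^\circ(x)\ge j/L\}$ for $1\le j<L$. By monotonicity, $\Delta$ is at most $K/L\le\kappa$ plus the largest counting error at the points $x_j$ and $x_j-$. There are $2(L-1)\le en/\kappa$ such errors, and a union bound proves (2). ∎

To state the converse, let $\mathcal D(\mathbf R)$ be the supremum of $\mathbb E\Delta$ over all configurations of a network with path gains $\mathbf R$. A configuration replaces $\mathbf R$ by $D_1\mathbf RD_2$, where the receive gains $D_1$ and the transmit powers $D_2$ are nonnegative diagonal matrices. It also declares each column desired or interfering, and chooses the means.

**Theorem III.3.** For every nonnegative $\mathbf R\neq0$,
$$c\,\kappa\le\mathcal D(\mathbf R)\le C\kappa\log(en/\kappa).$$
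The lower bound holds already with zero means and no active interferer. In particular, along any sequence with $n=O(K)$, one has $\mathcal D/K\to0$ if and only if $\kappa/K\to0$.

*Proof.* The upper bound follows from Theorem III.2, since scaling does not increase $\kappa$ and $x\log(en/x)$ increases on $(0,n]$. If the scaled profile vanishes, then $\Delta=0$.

For the lower bound, use Lemma III.1(a) with $\theta=10^{-4}$. It provides $k\ge\theta\kappa/24$ rows and columns together with their scalings. Declare these columns desired, and switch off all other rows and columns. The channel, with the powers absorbed, is now $D+E$. Here $D$ is a $k\times k$ diagonal matrix of standard complex Gaussians, and $\mathbb E\|E\|_F^2\le\theta k$. The free model has the same decomposition.

Sum the function $f(s)=\min\{|s|,2\}$ over the singular values. For self-adjoint $a,b$ and a $1$-Lipschitz $f$, one has $|\operatorname{Tr}f(a)-\operatorname{Tr}f(b)|\le\operatorname{Tr}|a-b|$. Apply this to the Hermitian dilations and use Cauchy–Schwarz. In either model, removing $E$ changes the mean sum by at most $k\sqrt\theta$.

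For $D$, the mean sum is $k\int_0^2e^{-s^2}\mathrm ds>0.882k$. In the free model the singular values follow the quarter-circle law, and the sum is $8k/(3\pi)<0.849k$. The two sums for $D+E$ therefore differ by at least $0.013k$. Since $f$ has variation $2$ on $[0,\infty)$, integration by parts gives $\mathbb E\Delta\ge0.006k$. ∎

**Theorem III.4.** Let $\bar{\mathbf H}=0$, $\bar{\mathbf H}_{\rm I}=0$ and $\mu,\nu,q,p>0$.

(a) For $\psi>0$, the transform $\eta^\circ(\psi)=\int(1+\psi x)^{-1}\mathrm dF^\circ(x)$ equals $1-K^{-1}\sum_{j\le M}(1-v_j)$. Here $(u,v)$ is the unique positive solution of
$$u=\frac1{1+\mathbf R_\psi v},\qquad v=\frac1{1+\mathbf R_\psi^Tu},\qquad \mathbf R_\psi=[\,\psi\mu\mathbf\Sigma\odot\mathbf\Sigma,\ \nu\mathbf\Sigma_{\rm I}\odot\mathbf\Sigma_{\rm I}\,].\tag{3}$$

(b) Suppose that each of $\mathbf\Sigma\odot\mathbf\Sigma$ and $\mathbf\Sigma_{\rm I}\odot\mathbf\Sigma_{\rm I}$ has constant row sums and constant column sums. Then $F^\circ$ is the law $F_\star$ of [1], whose inverse $\eta$-transform is
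$$\eta_\star^{-1}(x)=\frac{(1-x)\Big(1+(\gamma-x)\tilde p+\sqrt{1+(x-\gamma)^2\tilde p^2+2(\gamma+x)\tilde p}\Big)}{2\tilde q\,x\,(\beta+x-1)}.\tag{4}$$
Moreover, (2) holds with $\kappa$ replaced by
$$\omega=\frac{\max_{i,j}\sigma_{ij}^2}{q}+\frac{\max_{i,j}\sigma_{{\rm I},ij}^2}{p}.$$

*Proof.* (a) Put $\mathsf Y=[\sqrt{\psi\mu}\,\mathsf H,\sqrt\nu\,\mathsf H_{\rm I}]$, and apply (1) at $z=\mathrm i$ to its Hermitian dilation. Then $m=\mathrm i(u,v)$, where $u$ and $v$ are the $\varphi$-diagonals of $(\mathbf I+\mathsf{YY}^*)^{-1}$ and $(\mathbf I+\mathsf Y^*\mathsf Y)^{-1}$. Equation (1) becomes (3). Furthermore,
$$K(1-\eta^\circ(\psi))=\psi\mu\operatorname{Tr}\mathsf H^*(\mathbf I+\mathsf{YY}^*)^{-1}\mathsf H=\sum_{j\le M}(1-v_j).\tag{5}$$

(b) By admissibility, $u$ is constant. The vector $v$ equals $v_1=1/(1+\psi\tilde qu)$ on the desired columns and $1/(1+\tilde pu)$ on the others. With $x=\eta^\circ(\psi)=1-\beta(1-v_1)$, equation (3) gives
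$$x=u+\frac{\gamma\tilde pu}{1+\tilde pu},\qquad \psi=\frac{1-x}{\tilde qu(\beta+x-1)}.$$
Solving the first equation for $u>0$ yields (4).

The partition into receivers, desired transmitters and interferers is admissible for every $X_x$. For class-constant $y$, each desired transmitter contributes at most $\max\sigma_{ij}^2/(Mq)$ to $\varrho(S,\mathcal P)$. Each interferer contributes at most $\max\sigma_{{\rm I},ij}^2/(Np)$, and each receiver at most $\omega/K$. Hence $\varrho(S,\mathcal P)\le2\omega$. Since $2\le\omega\le M+N$, the proof of Theorem III.2 applies with $h=2\omega$. ∎

**Remark III.1.** For bounded peak-to-average ratios and $n=O(K)$, part (b) gives
$$\mathbb E\sup_x|F_{\mathbf K}(x)-F_\star(x)|=O(\log K/K),$$
uniformly in $\mu$ and $\nu$. If instead $\omega$ is of order $K/w$, as when each transmitter reaches $w\ge2$ antennas with equal gain, the bound is $O(\log w/w)$. It does not depend on the size of the network.

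## IV. Examples and Capacity Results

### A. Eigenvalue Distribution Results

*Row-regularity is not sufficient.* Take zero means and $M$ even. Let $\mathbf\Sigma_{\rm I}$ consist of ones. Let $\sigma_{ij}^2=3/2$ in half of the columns and $1/2$ in the others. All rows are equal, so the profile hypotheses of [1] hold. With $f(t)=t/(1+t)$, equation (3) reduces to
$$u+\gamma f(\tilde pu)+\frac\beta2\Big(f\big(\tfrac32\psi\tilde qu\big)+f\big(\tfrac12\psi\tilde qu\big)\Big)=1,\qquad \eta^\circ(\psi)=u+\gamma f(\tilde pu).$$
For $F_\star$, the third term is $\beta f(\psi\tilde qu)$, which is strictly larger by concavity. Hence $\eta^\circ(\psi)>\eta_\star(\psi)$ for all $\psi>0$.

For fixed $\beta,\gamma,\tilde q,\tilde p$, the law $F^\circ$ does not depend on $K$. Since $\kappa=1$, Theorem III.2 shows that $F_{\mathbf K}$ converges to it. Theorem III.3 of [1] therefore fails under row-regularity alone. The limiting capacity per antenna is $\int_0^1(1-\eta^\circ(\psi))\psi^{-1}\mathrm d\psi$, so (4) overestimates it in this example.

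*The dependence on $\omega$ is sharp up to the logarithm.* Let $\mathbf\Sigma$ be block diagonal with $B$ blocks of ones, each of size $w\times w$. Let $\mathbf\Sigma_{\rm I}$ consist of ones, so that $\omega=B+1$. Take $\mu=1/w$ and let $\nu\to0$.

The mean eigenvalue density of an unnormalized square Wishart block is $\sum_{k<w}L_k(x)^2e^{-x}$, where $L_k$ are the Laguerre polynomials [17]. It is at most $w$, because $|L_k(x)|\le e^{x/2}$. Each block of $\mathbf K$ thus has on average at most $1/16$ eigenvalues below $1/(16w^2)$. The Marčenko–Pastur law predicts at least $\sqrt3/(4\pi)$. Consequently $\sup_\nu\mathbb E\Delta\ge B/14$.

For a single block the error has order $\log n$ [9]. The logarithm therefore cannot be removed from Theorem III.2 or Theorem III.4(b).

*Theorem III.4(b) is not a special case of Theorem III.2.* A $K\times K$ circulant profile with $K/2$ consecutive ones in each row has peak-to-average ratio $2$. It contains a triangular submatrix of order $K/2$ with unit diagonal, so $\kappa\ge K/2$.

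### B. Capacity Results

Let $\mathcal I^\circ=K\int\log(1+x)\,\mathrm dF^\circ(x)$, and let $P=\mu\mathbb E\|\mathbf H\|_F^2$ be the total received signal power.

**Corollary IV.1.** With $h=\kappa$, or with $h=\omega$ under the hypotheses of Theorem III.4(b),
$$\mathbb E|\mathcal I-\mathcal I^\circ|\le Ch\log(en/h)\,\log(2+P/h),$$
uniformly in the interference power.

*Proof.* Write $\mathcal I-\mathcal I^\circ=K\int_0^\infty(F^\circ(x)-F_{\mathbf K}(x))(1+x)^{-1}\mathrm dx$. The range $x\le P/h$ contributes at most $\Delta\log(1+P/h)$. The rest contributes at most $(\operatorname{tr}\mathbf K+\operatorname{Tr}\mathsf K)/(1+P/h)$, whose mean is at most $2h$. ∎

## V. Conclusion

For independent complex Gaussian fading, the link number determines the worst-case error of the free probability approximation up to a factor $\log(en/\kappa)$. For zero-mean, doubly regular channels, the closed form of [1] is accurate at every signal and interference power, with an error governed by peak-to-average ratios. For other zero-mean profiles, the system (3) takes its place. The logarithm is needed when $\kappa=1$. Its exact role for intermediate $\kappa$ is not settled here, and non-Gaussian or correlated fading is not treated.

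## Appendix A: Proof of Theorem III.1

The proof follows the resolvent along random characteristics, an idea of von Soosten and Warzel [18] with roots in the work of Pastur [19]. Three ingredients are added to it:

- the spectral parameter is chosen separately at each index, by a fixed-point condition;
- the variances are revealed at different speeds;
- each characteristic is stopped individually.

No stability estimate for (1) is needed. Apart from that of Section III-A, the notation of this appendix is local to it.

### 1) Preliminary facts

For Hermitian $X$ and $z\in\mathbb H^n$, put $\xi=\operatorname{Im}z$, $\Gamma=(X-z)^{-1}$ and $g=\operatorname{diag}\Gamma$. The matrix $U=\xi^{1/2}\Gamma\xi^{1/2}$ is the resolvent at $\mathrm i$ of a Hermitian matrix. Hence
$$\|U\|_{\rm op}\le1,\qquad \sum_j|U_{ij}|^2=\sum_j|U_{ji}|^2=\xi_i\operatorname{Im}g_i\le\xi_i|g_i|\le1.\tag{6}$$
The spectrum of $X-z$ lies in the lower half-plane, and $\log$ denotes the principal branch. The next lemma is a version of Pleijel's inequality [20] for a vector spectral parameter.

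**Lemma A.1.**
$$\Big|\pi n_-(X)+\operatorname{Im}\big[\operatorname{tr}\log(X-z)+z\cdot g\big]\Big|\le15\sum_i\frac{|z_i|^2}{\xi_i}\operatorname{Im}g_i .$$

*Proof.* By considering $X+\theta I$ with $\theta\downarrow0$, assume that $X$ is invertible. Let $\zeta_j$ be the eigenvalues of $z\Gamma$. The matrix $X-sz=(I+(1-s)z\Gamma)(X-z)$ is invertible for $0\le s\le1$. Following the argument of its determinant as $s$ decreases from $1$ to $0$ gives
$$-\pi n_-(X)=\operatorname{Im}\operatorname{tr}\log(X-z)+\sum_j\operatorname{Arg}(1+\zeta_j).$$
Treating $|\zeta|\le1/2$ and $|\zeta|>1/2$ separately shows that $|\operatorname{Arg}(1+\zeta)-\operatorname{Im}\zeta|\le15|\zeta|^2$. Finally, $\sum\zeta_j=z\cdot g$, and Schur's inequality gives $\sum|\zeta_j|^2\le\|(z/\xi)U\|_F^2$. Now use (6). ∎

For a continuous complex martingale $\mathcal M$ starting at zero, write $\langle\mathcal M\rangle=\langle\mathcal M,\bar{\mathcal M}\rangle$, and call its time derivative the *rate*. The exponential martingale inequality, applied to real and imaginary parts, gives
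$$\mathbb P\big(\sup|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le v\big)\le4e^{-x^2/(4v)}.\tag{7}$$

It suffices to prove the theorem when every $s_{ij}$ is positive. Indeed, adding $\theta$ to every variance preserves admissibility and increases $\varrho(S,\mathcal P)$ by at most $1\le h$. As $\theta\downarrow0$, both negative counts converge, provided that $0$ is not an atom of the spectral measure of $\mathsf X$ or of the mean spectral measure of $X$. This proviso holds after replacing $A$ by $A+\theta'I$, for all but countably many $\theta'$. Both counts also converge as $\theta'\downarrow0$. Fatou's lemma carries the bound through the two limits.

Put $\alpha=h/n$ and $\Lambda=C_0\lambda$, where $C_0\ge8$ is a large absolute constant. Assume $\Lambda\alpha<1/2$, since otherwise $n\le2C_0h\lambda$ and there is nothing to prove. Let $J$ be the least integer with $2^J\Lambda\ge1/\alpha$, and set
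$$d_k=2^{J-k}\Lambda,\qquad 0\le k\le J.$$
Because $1/\alpha\le e^{\lambda-1}$, one has $J+1\le2\lambda$.

### 2) Choice of the spectral parameter and of the schedule

For a class-constant vector $\varepsilon>0$, define
$$m=m(\mathrm i\varepsilon),\qquad y=\operatorname{Im}m,\qquad r=\varepsilon+Sy,$$
$$\tau_i=\alpha+\max_{i'\sim i}\max_j\frac{s_{i'j}y_i}{r_j},\qquad \ell_i=\frac{r_iy_i}{\tau_i},\qquad \ell_{ij}=\min\{\ell_i,\ell_j\}.$$
By (1) and (6), $r_iy_i\le1$ and $|m_i|\le1/\varepsilon_i$. The definitions then give
$$\sum_i\tau_i\le2h,\qquad \ell_i\le d_0,\qquad s_{ij}y_iy_j\le\tau_i\tau_j\ell_{ij}.\tag{8}$$
For $0\le k\le J$, let $S^{(k)}$ have entries $s^{(k)}_{ij}=s_{ij}\min\{1,d_k/\ell_{ij}\}$. Thus $S^{(0)}=S$. Put $S^{(J+1)}=0$ and
$$r^{(k)}=\varepsilon+S^{(k)}y,\qquad b^{(k)}_i=y_i(S^{(k)}y)_i,\qquad V^{(k)}=S^{(k)}-S^{(k+1)}.$$
Assigning each pair $(i,j)$ to the index with the smaller $\ell$ gives
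$$\sum_ib_i^{(k)}\le2\sum_i r_iy_i\frac{d_k}{\ell_i}\le4hd_k.\tag{9}$$

**Lemma A.2.** There is a class-constant $\varepsilon>0$ such that, for all $i$,
$$\varepsilon_iy_i=\Lambda\tau_i+\sum_{k=0}^J\frac{b_i^{(k)}}{d_k}.\tag{10}$$

*Proof.* Both sides are class-constant and continuous in $\varepsilon$. Let the value of $\varepsilon$ on each class range over $[\varepsilon_-,\varepsilon_+]$.

Since $s_{ii}y_i^2\le r_iy_i\le1$, the left side is below $\Lambda\alpha$ on the face $\varepsilon_i=\varepsilon_-$ if $\varepsilon_-$ is small. There it is smaller than the right side. Fix such an $\varepsilon_-$.

On the face $\varepsilon_i=\varepsilon_+$, the Schur complement formula in (1) gives $1/m_i=-\mathrm i\varepsilon_++O(1)$. The error depends only on $A$, $S$ and $\varepsilon_-$. As $\varepsilon_+\to\infty$, it follows uniformly on this face that $\varepsilon_iy_i\to1$, $\tau_i\to\alpha$ and $b_i^{(k)}\to0$. Since $\Lambda\alpha<1$, the left side is eventually the larger one. The Poincaré–Miranda theorem provides a solution. ∎

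Fix this $\varepsilon$. From (8)–(10),
$$\varepsilon\cdot y\le3h\Lambda,\qquad r^{(k)}\cdot y\le7hd_k,\qquad \sum_j\frac{s_{ij}}{\varepsilon_i\varepsilon_j}\le\alpha^{-2}.\tag{11}$$
The last bound uses $\varepsilon_jy_j\ge\alpha$ and $r_iy_i\le1$.

For $0\le k\le J$, the schedule satisfies
$$r^{(k)}\le2\Lambda r^{(k+1)},\qquad s^{(k)}_{ij}y_i\le2\tau_ir_j^{(k+1)},\qquad V^{(k)}_{ij}\le\frac4{d_k}r_i^{(k+1)}r_j^{(k+1)}.\tag{12}$$
The first inequality follows from $s_{ij}^{(k)}\le2s_{ij}^{(k+1)}$ if $k<J$, and from (10) if $k=J$. For the others, note that
$$s^{(k)}_{ij}y_iy_j\le\tau_i\tau_j\min\{\ell_{ij},d_k\},\qquad r_j^{(k+1)}y_j\ge\begin{cases}\tau_j\min\{\ell_j,d_k/2\},&k<J,\\ \tau_jd_J,&k=J.\end{cases}$$
These give the second inequality at once. They also give the third, because for $k<J$ the entry $V_{ij}^{(k)}$ vanishes unless $\ell_{ij}>d_k/2$.

### 3) The stopped characteristics

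Call $[k,k+1]$ *stage* $k$, for $0\le k\le J$. In stage $k$ put $V=V^{(k)}$ and $S_t=S^{(k)}-(t-k)V^{(k)}$. Let $W_t$ be a Hermitian Brownian motion with entrywise variance rate $V$. Then $W_{J+1}$ has the law of $W$.

Each index has a stopping time $T_i$, specified below. Put $\chi_i=1\{t<T_i\}$ and $V^\chi_{ij}=\chi_i\chi_jV_{ij}$. Define
$$X_0=A,\quad \mathrm dX_{ij}=\chi_i\chi_j\,\mathrm dW_{ij};\qquad z_0=\mathrm i\varepsilon+Sm,\quad \mathrm dz=-V^\chi g\,\mathrm dt,$$
where $\Gamma_t=(X_t-z_t)^{-1}$ and $g_t=\operatorname{diag}\Gamma_t$. Then $g_0=m$. Since $\mathrm dX\,\Gamma\,\mathrm dX$ is the diagonal matrix $V^\chi g\,\mathrm dt$, the drift terms in Itô's formula cancel:
$$\mathrm d\Gamma=-\Gamma\,\mathrm dX\,\Gamma.\tag{13}$$
Introduce
$$w_t=\mathrm i\varepsilon-\int_0^tS_s\,\mathrm dg_s,\qquad a_t=\int_0^t(V-V^\chi)g\,\mathrm ds .$$
Comparing differentials and initial values shows that
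$$z_t=w_t+S_tg_t+a_t,\qquad \operatorname{Im}a_t\ge0.\tag{14}$$
Let $T_i$ be the first time at which one of the $J+2$ processes
$$w_i(t)-\mathrm i\varepsilon_i,\qquad \big(S^{(k)}(g_{t\wedge(k+1)}-m)\big)_i\quad(0\le k\le J)\tag{15}$$
reaches modulus $\varepsilon_i/4$. Put $T_i=\infty$ if this does not happen by time $J+1$.

In stage $k$ and for $t\le T_i$, equation (14) gives
$$\operatorname{Im}z_i\ge\tfrac34\varepsilon_i+(S^{(k+1)}\operatorname{Im}g)_i\ge\tfrac12\varepsilon_i+(S^{(k+1)}y)_i.$$
After $T_i$ the value $z_i$ is frozen, while $r^{(k)}$ decreases in $k$. Therefore, in stage $k$,
$$\operatorname{Im}z_i\ge\tfrac12r_i^{(k+1)}\ \text{ for all }i,\qquad (S^{(k)}\operatorname{Im}g)_i\le r_i^{(k)}\ \text{ if }t\le T_i.\tag{16}$$
In particular, $|g_i|\le2/\varepsilon_i$ at all times. Between successive stopping times, $z$ solves a locally Lipschitz differential equation. These bounds prevent explosion, so the construction extends to $[0,J+1]$, and $g$ is a bounded martingale.

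The rate of $\int\operatorname{tr}(Q\,\mathrm dX)$ is $\sum V^\chi_{ij}|Q_{ij}|^2$. By (12) and (16), $V_{ij}\le16\xi_i\xi_j/d_k$ in stage $k$. For a predictable vector $v$, equation (13) gives $v\cdot\mathrm dg=-\operatorname{tr}(\Gamma v\Gamma\,\mathrm dX)$. Also $\xi^{1/2}\Gamma v\Gamma\xi^{1/2}=U(v/\xi)U$. With (6), it follows that
$$\operatorname{rate}\Big(\int v\cdot\mathrm dg\Big)\le\frac{32}{d_k}\sum_j\frac{|v_j|^2\operatorname{Im}g_j}{r_j^{(k+1)}},\qquad \operatorname{rate}(g_i)\le\frac{16}{d_k}(\operatorname{Im}g_i)^2.\tag{17}$$
Similarly, $V_{ij}\le8r_i^{(k+1)}\xi_j/d_k$ gives
$$\operatorname{rate}\Big(\int\operatorname{tr}\Gamma\,\mathrm dX\Big)\le\frac8{d_k}\,r^{(k+1)}\cdot\operatorname{Im}g.\tag{18}$$

### 4) A good event

In stage $k$, each process in (15) has differential $v\cdot\mathrm dg$ with $|v_j|\le s_{ij}^{(k)}$. By (12), (16) and (17), its rate before $T_i$ is at most $64\tau_ir_i^{(k)}/(d_ky_i)$. By (10), its quadratic variation up to $T_i$ is at most
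$$\frac{64\tau_i}{y_i^2}\sum_{k=0}^J\frac{\varepsilon_iy_i+b_i^{(k)}}{d_k}\le\frac{128\tau_i\varepsilon_i}{y_i}\le\frac{128\varepsilon_i^2}{\Lambda}.$$
Thus (7) gives $\mathbb P(T_i<\infty)\le4(J+2)e^{-\Lambda/8192}$. Let $D$ be the number of stopped indices. Markov's inequality gives
$$\mathbb P(D>\alpha^4h)\le12\lambda\,e^{5\lambda-\Lambda/8192}.$$

Next consider the martingale $r^{(k)}\cdot\operatorname{Im}g_t$ on $[0,k+1]$. By (11), its initial value is at most $7hd_k$. In stage $l\le k$ one has $r^{(k)}\le2\Lambda r^{(l+1)}$. Its rate is therefore at most $64\Lambda/d_l$ times its current value. Until it reaches $14hd_k$, its quadratic variation is at most $128\cdot14hd_k$. By (7), it reaches that level with probability at most $4e^{-\Lambda/150}$.

For $C_0$ large enough, the event
$$\mathcal E=\{D\le\alpha^4h\}\cap\big\{r^{(k)}\cdot\operatorname{Im}g_t\le14hd_k\ \text{ for all }k\le J,\ t\le k+1\big\}$$
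consequently has probability at least $1-\frac12e^{-\lambda}$.

The stopped indices will be handled by crude bounds. From (11),
$$\sum_{i,j}\int_0^{J+1}\frac{(V-V^\chi)_{ij}}{\varepsilon_i\varepsilon_j}\,\mathrm dt\le\frac{2D}{\alpha^2},\qquad \sum_i\frac{|a_i|}{\varepsilon_i}\le\frac{4D}{\alpha^2},\qquad |w_i|\le\frac{4\varepsilon_i}{\alpha^2}.\tag{19}$$
For the last bound, write $w_t=\mathrm i\varepsilon+Sm-S_tg_t-\int_0^tVg\,\mathrm ds$ and use $S_t+\int_0^tV\mathrm ds=S$.

### 5) An almost conserved quantity

Define
$$\Psi_t=\operatorname{tr}\log(X_t-z_t)+w_t\cdot g_t+\tfrac12\,g_t\cdot S_tg_t .$$
The first term has differential $\operatorname{tr}(\Gamma\,\mathrm dX)+\frac12g\cdot V^\chi g\,\mathrm dt$. Applying Itô's formula to the other two gives
$$\mathrm d\Psi=\operatorname{tr}(\Gamma\,\mathrm dX)+w\cdot\mathrm dg-\frac12\sum_{i,j}(S_t)_{ij}\,\mathrm d\langle g_i,g_j\rangle-\frac12\,g\cdot(V-V^\chi)g\,\mathrm dt.\tag{20}$$
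The terms are now estimated on $\mathcal E$.

By (19), the integral of the last term has modulus at most $4\alpha^{-2}D\le4h$.

For the covariation term, use (17) and Cauchy–Schwarz. Then apply (16) to the running indices and (11) to the stopped ones. In stage $k$, the modulus of its density is at most
$$\frac8{d_k}\sum_i\operatorname{Im}g_i\,(S^{(k)}\operatorname{Im}g)_i\le\frac8{d_k}\big(r^{(k)}\cdot\operatorname{Im}g+4\alpha^{-2}D\big)\le Ch.$$

A running index has $|w_i|\le5\varepsilon_i/4$. By (17)–(19), the martingale part of (20) has rate at most
$$\frac C{d_k}\big(r^{(k)}\cdot\operatorname{Im}g+\alpha^{-4}D\big)\le Ch.$$

There are at most $2\lambda$ stages, and $h\ge1$. By (7), with probability at least $1-e^{-\lambda}$ the event $\mathcal E$ holds and
$$|\Psi_{J+1}-\Psi_0|\le Ch\lambda.\tag{21}$$

### 6) The two endpoints

*The final time.* Work on $\mathcal E$ at $t=J+1$, where $z=w+a$. Let $\mathcal B$ consist of the stopped indices and those with $|a_i|>\varepsilon_i$. By (19), $|\mathcal B|\le5\alpha^{-2}D$.

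Put $z_i'=\mathrm i\operatorname{Im}z_i$ on $\mathcal B$ and $z_i'=z_i$ elsewhere. Let $X'=X_{J+1}-z+z'$. This matrix is Hermitian, and $X'-z'=X_{J+1}-z$. It agrees with $A+W_{J+1}$ outside the rows and columns in $\mathcal B$. By interlacing, their negative counts differ by at most $|\mathcal B|\le5h$.

Outside $\mathcal B$, one has $|z_i|\le9\varepsilon_i/4$ and $\xi_i\ge\varepsilon_i/2$. On $\mathcal B$, use (6). Together with (19), this gives
$$\sum_i\frac{|z'_i|^2}{\xi_i}\operatorname{Im}g_i\le11\,\varepsilon\cdot\operatorname{Im}g+|\mathcal B|\le Ch\Lambda,$$
$$|(z'-w)\cdot g|\le8\alpha^{-2}D+16\alpha^{-2}|\mathcal B|\le88h.$$
Lemma A.1, applied to $(X',z')$, now yields
$$|\pi n_-(A+W_{J+1})+\operatorname{Im}\Psi_{J+1}|\le Ch\lambda.\tag{22}$$

*The initial time.* Let $\vartheta$ be the spectral measure of $\varepsilon^{-1/2}\mathsf X\varepsilon^{-1/2}$ with respect to $\operatorname{Tr}$. By Property III.2, $\vartheta((-\infty,0))=n_-(\mathsf X)$. For $s>0$, put $m_s=m(\mathrm is\varepsilon)$ and
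$$\Phi(s)=\operatorname{tr}\log(A-\mathrm is\varepsilon-Sm_s)+\tfrac12\,m_s\cdot Sm_s .$$
By (1), the terms containing the derivative of $m_s$ cancel, so
$$\Phi'(s)=-\mathrm i\,\varepsilon\cdot m_s=-\mathrm i\int\frac{\mathrm d\vartheta(x)}{x-\mathrm is}.$$
Hence $\operatorname{Im}\Phi(s)$ and $\operatorname{Im}\int\log(x-\mathrm is)\,\mathrm d\vartheta(x)$ differ by a constant. Both tend to $-n\pi/2$ as $s\to\infty$, so they are equal. Since $\Psi_0=\Phi(1)+\mathrm i\varepsilon\cdot m$,
$$\operatorname{Im}\Psi_0=\int\operatorname{Im}\Big[\log(x-\mathrm i)+\frac{\mathrm i}{x-\mathrm i}\Big]\mathrm d\vartheta(x).$$
Integrate the scalar case of Lemma A.1 against $\vartheta$ and use (11):
$$|\pi n_-(\mathsf X)+\operatorname{Im}\Psi_0|\le15\int\frac{\mathrm d\vartheta(x)}{1+x^2}=15\,\varepsilon\cdot y\le45h\Lambda.\tag{23}$$
Combining (21), (22) and (23) proves Theorem III.1. ∎
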